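# Constrained Online Optimization with Adaptation to the Geometry of the Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of the mean of $N$ convex Lipschitz functionals under a convex functional constraint. Titov, Stonyakin, Gasnikov and Alkousa reached accuracy $O(N^{-1/2})$ with $O(N)$ non-productive steps when the regret is non-negative, and with $O(N^2)$ otherwise. We construct a method with the same order of accuracy that is told nothing about the constraint in advance. For either sign of the regret, its number of non-productive steps is at most $O(\ln N)$ times a volume characteristic of the constraint subgradients it has actually met. On $\ell_p$ balls with $1<p<\infty$, this one method matches every deterministic method designed for a known symmetric set of constraint gradients, up to the factor $\ln N$ and a constant change of the tolerance. On the $n$-dimensional simplex the tolerance changes by a factor $O(\ln n)$. Neither logarithm can be dropped. The results concern oracle calls, not arithmetic cost.

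## 1 Introduction

Many sequential decisions must respect a constraint that can be explored only by trial. A standard model is the problem
$$
\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q},\qquad g(x)\le 0. \tag{1}
$$
Here the convex functionals $f_i$ arrive one at a time, and each supplies a single subgradient. A step at a point $x$ is *productive* if $g(x)\le\varepsilon$, and then the next loss is paid at $x$. Otherwise the step is *non-productive*, and the method receives a subgradient of the constraint. We want small regret on the $N$ productive steps and a small number $N_J$ of non-productive ones.

Titov, Stonyakin, Gasnikov and Alkousa [1] treated (1) by Mirror Descent with switching, a scheme that goes back to [2, 3]. For $\varepsilon=C_0/\sqrt N$ they obtained accuracy $O(N^{-1/2})$. Their main theorems give $N_J=O(N)$ if the regret is non-negative. In general their estimate is $O(N^2)$. The sign assumption also appears in the later work [4].

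Sinha and Vaze [5] showed that an exponential potential absorbs negative regret at the price of a logarithm. We borrow this idea and do not claim the resulting worst-case count, of order $\varepsilon^{-2}\ln N$, as new. Methods that stay feasible with the help of a strictly feasible point or an inscribed ball are given in [6, 7].

The order $\varepsilon^{-2}$ can be far too large. For offline problems, better rates were recently found when $Q$ is small relative to a known norm in which the functionals are Lipschitz [8, 9]. Euclidean rates for all dimensions are obtained in [10] through a regularized determinant of the cuts. We ask whether an online method can exploit such structure without knowing which structure is present.

The closest answer we know is due to Foster, Rakhlin and Sridharan [11]. They used unconditionality of martingale differences to bound the regret by the Rademacher average of the observed subgradients. We use the same property of $Q$, but need a different quantity. Already on a segment, Rademacher averages lead to a count of order $\varepsilon^{-2}$, while bisection needs only $O(\ln(1/\varepsilon))$ steps. Our regularizer is a supremum over martingales, as in the Burkholder method [12, 13], and the adaptive step rule is the proximal one described in [14].

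Section 2 fixes the notation, and Section 3 proves the key martingale estimate. Section 4 presents the method and the main theorem. Sections 5 and 6 contain lower bounds and examples.

The contributions are the following:

- a method whose number of non-productive steps is governed by the observed constraint subgradients, for regret of either sign (Theorem 1);
- lower bounds showing that, on $\ell_p$ balls and the simplex, it is nearly optimal for all symmetric sets of possible subgradients at once (Theorem 2 and Corollary 2);
- polynomial savings under the assumptions of [1], such as the sharp order $N^{p/2}\ln N$ for Euclidean-Lipschitz constraints on the $\ell_p$ ball, $1<p\le2$.

## 2 Problem Statement and Basic Notation

Let $(E,\|\cdot\|)$ be an $n$-dimensional normed space with dual norm $\|\cdot\|_*$. Let $Q\subset E$ be a compact convex set with more than one point. Let $d$ be continuous and $1$-strongly convex on $Q$, with $0\le d\le\Theta_0^2$. If the upper bound is known only at a solution, replace $Q$ by $Q\cap\{d\le\Theta_0^2\}$. Strong convexity gives $\operatorname{diam}Q\le\sqrt8\,\Theta_0<3\Theta_0$. For differentiable $d$ put
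$$V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$

The $f_i$ are convex and $M$-Lipschitz, with $\|\nabla f_i\|_*\le M$. The functional $g$ is convex and $X=\{x\in Q:g(x)\le0\}$ is non-empty. The returned subgradients of $g$ are bounded, but no bound is given to the method. If $x_1,\dots,x_N$ are the productive points, the regret is
$$
\mathrm{Reg}=\sum_{i=1}^N f_i(x_i)-\inf_{u\in X}\sum_{i=1}^N f_i(u).
$$
The comparison point is feasible, as in the proofs of [1].

On a productive step the method learns about $g$ only that the test was passed. On a non-productive step the *exact oracle* returns $g(x)$ and a subgradient. If $g=\max_m g_m$, the *many-constraint oracle* may instead return the value and a subgradient of any $g_m$ with $g_m(x)>\varepsilon$, as in Algorithm 3 of [1]. Our upper bounds hold for both oracles. The letter $C$ denotes absolute constants.

### Size of a set of subgradients

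For $A=(a_1,\dots,a_s)\in(E^*)^s$ write
$$A(Q)=\{(\langle a_i,x\rangle)_{i\le s}:x\in Q\}\subset\mathbb R^s .$$
For a bounded set $\mathcal A\subset E^*$ and $\eta>0$ define
$$
H_\eta(\mathcal A)=\sup_{s\ge0,\ A\in\mathcal A^s}\ \log_2\frac{\operatorname{vol}A(Q)}{\eta^s}. \tag{2}
$$
A non-empty zero-dimensional set has volume $1$, so $H_\eta\ge0$.

Let $\operatorname{fat}_\eta(\mathcal A)$ be the largest $s$ such that $A(Q)$ contains a translate of $[-\eta,\eta]^s$ for some $A\in\mathcal A^s$. Since $Q$ is convex, this is the usual fat-shattering dimension. The following comparison is a variant of a result of Vershynin [15].

**Lemma 1.** *Suppose that $\langle a,x-y\rangle\le\omega$ for all $a\in\mathcal A$ and $x,y\in Q$. Then*
$$
\operatorname{fat}_\eta(\mathcal A)\le H_\eta(\mathcal A),\qquad
H_{4\eta}(\mathcal A)\le \operatorname{fat}_\eta(\mathcal A)\log_2\Big(1+\frac{\omega}{2\eta}\Big).
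$$

*Proof.* The first inequality is immediate. For the second, put $K=A(Q)/(2\eta)$. The length $l$ of a chord parallel to $e_i$ satisfies $l\le1+(l-1)_+$. Hence $\operatorname{vol}K$ is at most the volume of the projection of $K$ along $e_i$ plus the volume of $K\cap(K-e_i)$.

Apply this to the coordinates one after another. We get $\operatorname{vol}K\le\sum_I\operatorname{vol}K_I$, where $I$ runs over the subsets of $\{1,\dots,s\}$ and $K_I+[0,1]^I$ lies in the projection of $K$ onto $\mathbb R^I$. If $K_I$ is non-empty, then $|I|\le\operatorname{fat}_\eta(\mathcal A)$ and $\operatorname{vol}K_I\le(\omega/2\eta)^{|I|}$. Dividing by $2^s$ gives the claim. ∎

### A constant of the set $Q$

All martingales below have finitely many steps and live on finite probability spaces. Let $\|\cdot\|_Q$ be the gauge of $Q-Q$. Fix $\beta\ge1$ such that
$$
\mathbb E\Big\|\sum_t\sigma_t(z_t-z_{t-1})\Big\|_Q\le\beta \tag{3}
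$$
for every $Q$-valued martingale $(z_t)$. Here the $\sigma_t$ are uniform random signs, independent of each other and of the martingale.

**Lemma 2.** *One may take*

- *$\beta=\max\{p-1,\,1/(p-1)\}$ for the $\ell_p$ ball, $1<p<\infty$;*
- *$\beta=e\ln n$ for the $\ell_1$ ball and for the unit simplex $S_n(1)$, $n\ge3$;*
- *$\beta=\sqrt n$ for every $Q$.*

*Proof.* Changing the signs of real martingale differences multiplies the $L^p$ norm of their sum by at most $\max\{p-1,1/(p-1)\}$ [16]. Summing $p$-th powers over the coordinates gives the first claim.

In the second case $\|x\|_Q=\|x\|_1/2$ on the span of $Q-Q$. Use the same inequality with $p=1+1/\ln n$, together with $\|x\|_p\le\|x\|_1\le e\|x\|_p$.

In general, John's theorem gives a Euclidean norm with $\|x\|_Q\le|x|\le\sqrt n\,\|x\|_Q$. Martingale differences are orthogonal for this norm, which gives the last claim. ∎

From now on
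$$\gamma=\frac{\varepsilon}{256\,\beta}.$$

## 3 Martingales with Cuts: The Key Estimate

A *cut* is a pair $(a,b)\in E^*\times\mathbb R$ with $a\ne0$. A finite list $\mathbf c$ of cuts defines the set
$$P(\mathbf c)=\{u\in Q:\langle a,u\rangle\le b\ \text{ for all }(a,b)\in\mathbf c\}.$$
A *martingale with cuts* is an adapted process $(\mathbf c_t,z_t)_{t\le T}$ with a non-random initial state and the following properties:

- $(z_t)$ is a martingale and $z_t\in P(\mathbf c_t)$;
- either $\mathbf c_t=\mathbf c_{t-1}$, or $\mathbf c_t$ is obtained by appending one cut $(a,b)$ with $\langle a,z_{t-1}\rangle>b+\varepsilon$.

Appended cuts are called *new*. Conditionally on the past at a stopping time, the rest of the process is again a martingale with cuts.

The next lemma says that a long series of cuts is unlikely unless their normals produce a large volume in (2).

**Lemma 3.** *Let $k\ge1$ be an integer and $m=2^{15}k$. For every martingale with cuts, each of the following events has probability at most $1/2$:*

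1. *the new cuts satisfy $\sum_i\varepsilon^2/\|a_i\|_*^2\ge4\Theta_0^2$;*
2. *there are at least $m$ new cuts, and the first $m$ satisfy $H_\gamma(\{a_1,\dots,a_m\})<k$.*

*Proof.* Let the new cut $(a_i,b_i)$ appear at time $t_i$. Put $v_i=z_{t_i-1}-z_{t_i}$ and $r_i=\langle a_i,v_i\rangle$. Then
$$
r_i>\varepsilon+\big(b_i-\langle a_i,z_{t_i}\rangle\big)\ge\varepsilon. \tag{4}
$$
In particular $\|v_i\|\ge\varepsilon/\|a_i\|_*$. By strong convexity,
$$\mathbb E\sum_t\|z_t-z_{t-1}\|^2\le2\big(\mathbb E\,d(z_T)-d(z_0)\big)\le2\Theta_0^2 .$$
Markov's inequality proves the first claim. We prove the second in three steps.

*Step 1: two likely events.* Given the past at time $t_i$, the process
$$\frac{b_i-\langle a_i,z_t\rangle}{r_i},\qquad t\ge t_i,$$
is a non-negative martingale. By (4) it starts below $1$. Let $S_i$ be the square root of the sum of its squared increments, and put $S_i=0$ if the $i$-th cut never appears.

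Burkholder's inequality [17, Theorem 3.1] says that the square function $S$ of a real martingale $(Y_t)$ satisfies $\mathbb P(S>\tau)\le3\sup_t\mathbb E|Y_t|/\tau$. Hence $\mathbb P(S_i>24)\le1/8$. By Markov's inequality and (3), each of the following holds with probability at least $3/4$:
$$
\#\{i\le m:S_i>24\}\le\frac m2,\qquad
\mathbb E_\sigma\Big\|\sum_t\sigma_t(z_t-z_{t-1})\Big\|_Q\le4\beta. \tag{5}
$$
Fix a path with at least $m$ new cuts on which both hold. It suffices to show that $H_\gamma(\{a_1,\dots,a_m\})\ge k$ on this path.

*Step 2: a large minor.* Put $G_{ij}=\langle a_i,v_j\rangle/r_i$, so that $G_{ii}=1$. For $j>i$ the numbers $G_{ij}$ are increments of the martingale of Step 1 at distinct times. Therefore $\sum_{j>i}G_{ij}^2\le S_i^2$.

There are $m'\ge m/2$ indices $i\le m$ with $S_i\le24$. Choose $k$ of them uniformly at random. A given pair is chosen with probability at most $(k/m')^2$. So the expected sum of $G_{ij}^2$ over chosen pairs $i<j$ is at most
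$$\frac{576k^2}{m'}\le\frac{1152k^2}{m}\le\frac{3k}{64}.$$
Fix a choice for which the sum is at most $3k/64$. From now on $G$ denotes the corresponding $k\times k$ principal submatrix, and $U$ its strictly upper triangular part.

The matrix $G-U$ is lower triangular with unit diagonal, and
$$8(G-U)=\begin{pmatrix}8G&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\-8U\end{pmatrix}.$$
The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$64^k\le\det(\mathrm{Id}+64\,GG^{T})\,\det(\mathrm{Id}+64\,U^{T}U).$$
By the inequality of arithmetic and geometric means, the last factor is at most $(1+64\operatorname{tr}(U^TU)/k)^k\le4^k$. So the first factor is at least $16^k$.

By Cauchy–Binet again, the first factor is the sum of the squares of all minors of $8G$, including the empty minor $1$. There are $\binom{2k}k\le4^k$ of them. Thus there are index sets $I,I'$ of a common size $s\ge1$ with $8^s|\det G_{I,I'}|\ge2^k$. By (4),
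$$
\big|\det(\langle a_i,v_j\rangle)_{i\in I,\,j\in I'}\big|\ge2^k(\varepsilon/8)^s. \tag{6}
$$

*Step 3: from the minor to a volume.* Multiplying the terms of a Rademacher sum by numbers in $[0,1]$ does not increase its expected norm. Indeed, that expectation is convex and even in each multiplier. So for $\xi$ uniform on $[-1,1]^{I'}$, (5) gives $\mathbb E\|\sum_j\xi_jv_j\|_Q\le4\beta$. Consequently the set
$$\Xi=\Big\{\xi\in[-1,1]^{I'}:\ \sum_j\xi_jv_j\in8\beta(Q-Q)\Big\}$$
has volume at least $2^{s-1}\ge1$.

Let $K=A(Q)$ with $A=(a_i)_{i\in I}$. The matrix in (6) maps $\Xi$ into $8\beta(K-K)$. The Rogers–Shephard inequality [18] states that $\operatorname{vol}(K-K)\le\binom{2s}s\operatorname{vol}K\le4^s\operatorname{vol}K$. Therefore
$$(32\beta)^s\operatorname{vol}K\ge2^k(\varepsilon/8)^s,$$
that is, $\operatorname{vol}K\ge2^k\gamma^s$. ∎

### A payoff built from Lemma 3

For a list $\mathbf c$ define counters $\ell_j(\mathbf c)$, $j\ge0$, as follows.

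- For $j=0$, split $\mathbf c$ into consecutive blocks, closing a block as soon as its sum of $\varepsilon^2/\|a\|_*^2$ reaches $4\Theta_0^2$. Let $\ell_0$ be the number of closed blocks.
- For $j\ge1$, put $k_j=2^{j-1}$ and split $\mathbf c$ into consecutive blocks of length $2^{15}k_j$. Let $\ell_j$ be the largest $\ell$ such that the first $\ell$ blocks are complete and the normals of each have $H_\gamma<k_j$.

Put
$$
\Pi(\mathbf c)=\sum_{j\ge0}\frac{(3/2)^{\ell_j(\mathbf c)}}{(j+1)(j+2)}. \tag{7}
$$
The weights sum to one, so $1\le\Pi(\mathbf c)<\infty$.

Consider a martingale with cuts that starts from the empty list. Applying Lemma 3 at time $0$ and at the end of each block gives $\mathbb P(\ell_j(\mathbf c_T)\ge l)\le2^{-l}$. Hence
$$\mathbb E\,(3/2)^{\ell_j(\mathbf c_T)}\le1+\tfrac13\sum_{l\ge1}(3/4)^l=2,$$
and so $\mathbb E\,\Pi(\mathbf c_T)\le2$. For an arbitrary initial list $\mathbf c$, at most one block of each splitting mixes old and new cuts. The same argument then gives $\mathbb E\,\Pi(\mathbf c_T)\le3\Pi(\mathbf c)$.

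For $z\in P(\mathbf c)$ take the supremum of $\mathbb E\,\Pi(\mathbf c_T)$ over all martingales with cuts that start from $(\mathbf c,z)$. Let $\varphi_{\mathbf c}$ be the upper semicontinuous envelope of this function on $P(\mathbf c)$.

**Lemma 4.** *We have $\varphi_\emptyset\le2$ and $\Pi(\mathbf c)\le\varphi_{\mathbf c}\le3\Pi(\mathbf c)$. Let $x\in P(\mathbf c)$, $y\in P(\mathbf c')$, $0<\theta<1$ and $z=(1-\theta)x+\theta y$. Suppose that $\mathbf c'=\mathbf c$, or that $\mathbf c'$ extends $\mathbf c$ by one cut with $\langle a,z\rangle>b+\varepsilon$. Then*
$$
\varphi_{\mathbf c}(z)\ge(1-\theta)\varphi_{\mathbf c}(x)+\theta\varphi_{\mathbf c'}(y). \tag{8}
$$
*In particular, $\varphi_{\mathbf c}$ is concave.*

*Proof.* The upper bounds were shown above, and the constant process gives the lower bound.

From $(\mathbf c,z)$, move to $(\mathbf c,x)$ with probability $1-\theta$ and to $(\mathbf c',y)$ with probability $\theta$. Continue with arbitrary martingales with cuts. This proves (8) for the suprema. The condition $\langle a,z\rangle>b+\varepsilon$ is open, so we may pass to the limit along sequences that realize the envelopes at $x$ and $y$. ∎

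## 4 Online Optimization for Regret of Any Sign: Non-Adaptive and Adaptive Steps

The method is Mirror Descent in cumulative form, with the additional convex regularizer $-\rho\varphi_{\mathbf c}$. Here $\rho>0$ is a parameter. Put $M_i=\|\nabla f_i(x_i)\|_*$. We allow two rules for the inverse stepsizes $\lambda_0\le\dots\le\lambda_N$, each with an associated number $R$.

- *Non-adaptive rule:* $\lambda_i=M\sqrt{N/2}/\Theta_0$ and $R=M\Theta_0\sqrt{2N}$.
- *Adaptive rule:* $\lambda_i=\big(\sum_{j\le i}M_j^2\big)^{1/2}/\Theta_0$ and $R=2\Theta_0\big(\sum_{i\le N}M_i^2\big)^{1/2}$.

As in Algorithm 2 of [1], the adaptive rule assumes that $d$ is differentiable and $V\le\Theta_0^2$ on $Q\times Q$. It uses no Lipschitz constant.

> **Algorithm 1.** Constrained online optimization with a regularizer built from the cuts
>
> **Require:** $\varepsilon,\ N,\ \rho,\ Q,\ \beta,\ d,\ \Theta_0$ and a step rule.
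>
> 1. Set $i:=1$, $\mathbf c:=\emptyset$, $F:=\lambda_0d$.
> 2. Choose $x\in\arg\min_{u\in P(\mathbf c)}\{F(u)-\rho\varphi_{\mathbf c}(u)\}$.
> 3. If $g(x)\le\varepsilon$, set $x_i:=x$, add $\langle\nabla f_i(x_i),\cdot-x_i\rangle+(\lambda_i-\lambda_{i-1})V(x_i,\cdot)$ to $F$, and increase $i$ by one.
> 4. Otherwise receive a value $w>\varepsilon$ and a subgradient $a$, and append $(a,\langle a,x\rangle-w)$ to $\mathbf c$.
> 5. If $i\le N$, return to line 2.
>
> **Guaranteed accuracy:** $\delta=(R+\rho)/N$.

Under the non-adaptive rule the term with $V$ is absent. By convexity of the constraints, $X\subset P(\mathbf c)$ at all times. The minimum in line 2 is attained, since the function is lower semicontinuous on a non-empty compact set.

We follow the quantity
$$\Psi=\max_{P(\mathbf c)}\,(\rho\varphi_{\mathbf c}-F).$$
Initially $\Psi\le2\rho$.

Consider a non-productive step at $x$, and let $\mathbf c'$ be the extended list. The new cut satisfies $\langle a,x\rangle>b+\varepsilon$. So for any $y\in P(\mathbf c')$, inequality (8) applies when $\theta$ is small enough. Since $F$ is convex,
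$$\Psi\ge(1-\theta)\Psi+\theta\big(\rho\varphi_{\mathbf c'}(y)-F(y)\big).$$
Thus $\Psi$ does not increase.

Before the $i$-th productive step, $F-\rho\varphi_{\mathbf c}$ is $\lambda_{i-1}$-strongly convex and is minimized at $x_i$. Also $V(x_i,u)\ge\frac12\|u-x_i\|^2$. Hence the updated function $F^+$ satisfies, for $u\in P(\mathbf c)$,
$$
\rho\varphi_{\mathbf c}(u)-F^+(u)\le\Psi+M_i\|u-x_i\|-\frac{\lambda_i}2\|u-x_i\|^2\le\Psi+\frac{M_i^2}{2\lambda_i},
$$
where $0/0=0$.

Suppose that $i$ productive steps have been made, and let $u\in X$. Then $\varphi_{\mathbf c}(u)\ge\Pi(\mathbf c)$ and
$$-F(u)\ge\sum_{j\le i}\big(f_j(x_j)-f_j(u)\big)-\lambda_i\Theta_0^2 .$$
Combining these estimates, at every moment we have
$$
\sum_{j\le i}\big(f_j(x_j)-f_j(u)\big)+\rho\,\Pi(\mathbf c)\le2\rho+\lambda_i\Theta_0^2+\sum_{j\le i}\frac{M_j^2}{2\lambda_j}. \tag{9}
$$

The sum on the left is at least $-3M\Theta_0N$, so $\Pi(\mathbf c)$ stays bounded. The constraint subgradients are bounded, so infinitely many cuts would make $\ell_0$, and hence $\Pi$, unbounded. Therefore the algorithm stops.

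At the end the right side of (9) is at most $2\rho+R$. For the adaptive rule this follows from
$$\sum_j\frac{M_j^2}{(\sum_{l\le j}M_l^2)^{1/2}}\le2\Big(\sum_jM_j^2\Big)^{1/2}.$$
Consequently
$$
1\le\Pi(\mathbf c)\le\Gamma:=2+\frac{R-\mathrm{Reg}}\rho .
$$
This gives $\mathrm{Reg}\le R+\rho$. By (7) it also gives
$$
\ell_j\le\log_{3/2}\big((j+1)(j+2)\Gamma\big)\qquad\text{for all }j\ge0. \tag{10}
$$

Let $\mathcal G$ be the set of constraint subgradients received during the run. Put $H=H_\gamma(\mathcal G)$ and $M_g=\max_{a\in\mathcal G}\|a\|_*$, with $M_g=0$ if $\mathcal G$ is empty.

Take the least $j\ge1$ with $k_j>H$. Then $k_j\le2(1+H)$ and $j\le2+\log_2(1+H)$. Since $H_\gamma$ is monotone in the set, $\ell_j$ counts every complete block of length $2^{15}k_j$. Hence
$$N_J<2^{15}k_j(\ell_j+1).$$
Likewise, a block of the splitting for $j=0$ contains at most $1+4M_g^2\Theta_0^2/\varepsilon^2$ cuts, and there are at most $\ell_0+1$ such blocks. Substituting (10), we arrive at the main result.

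**Theorem 1.** *Algorithm 1 stops after $N$ productive steps, with $g(x_i)\le\varepsilon$ for all $i$ and*
$$
\frac1N\sum_{i=1}^Nf_i(x_i)-\inf_{u\in X}\frac1N\sum_{i=1}^Nf_i(u)\le\frac{R+\rho}N .
$$
*Let $H=H_{\varepsilon/(256\beta)}(\mathcal G)$, where $\mathcal G$ is the set of constraint subgradients actually received. Then*
$$
N_J\le C\,(1+H)\,\ln\big(2\Gamma\log_2(2+H)\big) \tag{11}
$$
*and*
$$
N_J\le C\Big(1+\frac{M_g^2\Theta_0^2}{\varepsilon^2}\Big)\ln(2\Gamma), \tag{12}
$$
*where $\Gamma=2+(R-\mathrm{Reg})/\rho\le2+5M\Theta_0N/\rho$.*

**Corollary 1.** *Let $\rho=\varepsilon N$, and let $M_g\le M$ as in [1]. Then the accuracy is at most $\varepsilon+2M\Theta_0/\sqrt N$, and for either sign of the regret*
$$
N_J\le C\Big(1+\min\Big\{H,\ \frac{M^2\Theta_0^2}{\varepsilon^2}\Big\}\Big)\ln\Big(2+\frac{M\Theta_0}\varepsilon\Big). \tag{13}
$$

*Proof.* Here $\Gamma\le2+5M\Theta_0/\varepsilon$. Use (11) if $H\le M^2\Theta_0^2/\varepsilon^2$, and (12) otherwise. ∎

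**Remark 1.** Let $\varepsilon=C_0/\sqrt N$ and $\rho=\varepsilon N$. If the regret is non-negative, then $\Gamma\le2+2M\Theta_0/C_0$. So (12) recovers the estimate $N_J=O(N)$ of Theorems 1 and 2 in [1], for any prox-structure. The new estimate is (11).

**Remark 2.** The function $\varphi_{\mathbf c}$ depends only on data available to the method, so line 2 needs no oracle calls. We do not know how to carry it out efficiently. In this respect the algorithms of [1] are much simpler.

## 5 Lower Bounds for the Number of Non-productive Steps

Let $\mathcal A=-\mathcal A$ be a bounded subset of $E^*$ that is known to the method.

### The many-constraint oracle

Take $A\in\mathcal A^s$ with $\operatorname{vol}A(Q)=2^h(34\varepsilon)^s$ and $h>0$. We answer the queries of a deterministic method while keeping a convex body $K$, initially $A(Q)$.

Suppose that $\operatorname{vol}K>(34\varepsilon)^s$, and let $Y$ be uniform on $K$. Some coordinate $Y_i$ has standard deviation greater than $8\varepsilon$. Otherwise the entropy $\ln\operatorname{vol}K$ would be at most $s\ln(8\varepsilon\sqrt{2\pi e})<s\ln(34\varepsilon)$.

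The density of $Y_i$ is log-concave. Such a density is bounded by the reciprocal of its standard deviation [19, Lemma 5.5]. So for any query $x$, the event $|Y_i-\langle a_i,x\rangle|<2\varepsilon$ has probability at most $1/2$. Hence one of the two constraints
$$2\varepsilon\pm\langle a_i,u-x\rangle\le0$$
keeps at least a quarter of the volume of $K$. Its value at $u=x$ is $2\varepsilon$. We return it and cut $K$ accordingly.

This can be done at least $h/2$ times. The returned constraints form one consistent system, on which the method makes the same queries.

### The exact oracle

The use of shattered sets here follows [20]. Consider
$$g(x)=\max_\nu\{\alpha_\nu(x)-\sigma_\nu q_\nu(x)\},$$
with finitely many known affine functions $\alpha_\nu,q_\nu$ and independent uniform signs $\sigma_\nu$.

At a query $x$, list those candidates $\alpha_\nu\pm q_\nu$ whose values exceed $\varepsilon$. Order them by decreasing value, with a fixed rule for ties. Inspect the corresponding signs in this order, stop at the first candidate that occurs in $g$, and return its value and gradient. If there is none, the step is productive. This is an exact oracle for $g$.

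Whenever a sign is inspected for the first time, the scan stops there with conditional probability $1/2$. Therefore
$$
\mathbb EN_J\ge\tfrac12\,\mathbb E\,\#\{\text{inspected signs}\}, \tag{14}
$$
and the same holds if we count only up to the first productive step. Moreover, after a productive step at $x$, every uninspected index satisfies
$$
\alpha_\nu(x)+|q_\nu(x)|\le\varepsilon. \tag{15}
$$

Suppose that $A(Q)\supset c+[-2\varepsilon,2\varepsilon]^m$. Take $\alpha_i=2\varepsilon$ and $q_i(x)=\langle a_i,x\rangle-c_i$. The constraint is feasible for every choice of signs. By (15), all $m$ signs are inspected by the first productive step. So on average at least $m/2$ non-productive steps precede it.

### The logarithmic factor

Let $Q$ be the unit $\ell_p$ ball. Let $B\ge1$ be an integer and $L=\lfloor\log_{17}(1+N/B)\rfloor$. Suppose that $L\le n$ and that the elements of $\mathcal A$ do not depend on the last $L$ coordinates, which we call $y_1,\dots,y_L$.

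Put $m=\operatorname{fat}_{4\varepsilon}(\mathcal A)$, and assume $m,L\ge1$. Since $Q$ is symmetric and convex, some $A\in\mathcal A^m$ satisfies $A(Q)\supset[-4\varepsilon,4\varepsilon]^m$. Use the oracle above for
$$
g(x)=\max_{j\le L,\ i\le m}\big\{8\varepsilon y_j-2\varepsilon-\sigma_{ji}\langle a_i,x\rangle\big\}.
$$

For each $j$ there is a point of $Q$ with $y=0$ at which every $a_i$ takes the value $4\varepsilon\sigma_{ji}$. Let $u_j$ be the midpoint between it and the basis vector of $y_j$. Then $u_j\in Q$ and $g(u_j)\le0$. By (15), productive points satisfy $y_j\le3/8$ as long as some $\sigma_{ji}$ is uninspected.

Put $T_j=(17^j-1)B$ and $N_j=T_j-T_{j-1}=16(B+T_{j-1})$. Phase $j$ consists of $N_j$ losses equal to $-y_j$. Instance $j$ consists of phases $1,\dots,j$ followed by zero losses. This is possible because $T_L\le N$.

Let $\pi_j$ be the probability that all of $\sigma_{j1},\dots,\sigma_{jm}$ are inspected by the end of phase $j$. It is the same in instances $j,\dots,L$. If the expected regret on instance $j$ is at most $B$, comparison with $u_j$ gives
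$$
B\ge N_j\Big(\frac{1-\pi_j}8-\frac{\pi_j}2\Big)-T_{j-1}.
$$
Hence $\pi_j\ge1/10$. On instance $L$, inequality (14) now gives $\mathbb EN_J\ge mL/20$. Some fixed choice of signs attains at least this average.

The three constructions prove the following.

**Theorem 2.** *Let $\mathcal A=-\mathcal A$ be bounded and known to the method.*

1. *Consider the many-constraint oracle and affine constraints with gradients in $\mathcal A$. In the worst case, every deterministic method makes at least $H_{34\varepsilon}(\mathcal A)/2$ non-productive steps before its first productive step.*
2. *Consider the exact oracle with subgradients in $\mathcal A$. For every randomized method, the worst-case expected number of such steps is at least $\operatorname{fat}_{2\varepsilon}(\mathcal A)/2$.*
3. *Let $Q$, $B$, $L$ and $\mathcal A$ be as in the last construction. Allow the subgradients to differ from elements of $\mathcal A$ by $8\varepsilon$ in one coordinate. Suppose that a randomized method always has expected regret at most $B$ for the losses $0,-y_1,\dots,-y_L$. Then, with the exact oracle, $\mathbb EN_J\ge L\operatorname{fat}_{4\varepsilon}(\mathcal A)/20$ on some instance.*

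Let $N^*(\mathcal A,\varepsilon)$ be the least worst-case number of non-productive steps in the setting of part 1. This is the cost of finding a single $\varepsilon$-feasible point when $\mathcal A$ is known. Combining part 1 with Corollary 1 gives the following comparison.

**Corollary 2.** *Run Algorithm 1 with $\rho=\varepsilon N$. For every symmetric set $\mathcal A\subset\{a:\|a\|_*\le M\}$ that contains the received subgradients,*
$$
N_J\le C\Big(1+N^*\Big(\mathcal A,\frac{\varepsilon}{8704\,\beta}\Big)\Big)\ln\Big(2+\frac{M\Theta_0}\varepsilon\Big).
$$

By Lemma 1 and part 2, the same comparison holds with the best randomized method for the exact oracle, at the price of one more factor $\ln(2+\beta M\Theta_0/\varepsilon)$. Part 3 with $B$ of order $\varepsilon N$ shows that the logarithm in (13) is necessary; see Example 3.

**Remark 3.** On the simplex, the dependence on $\beta=e\ln n$ cannot be dropped. Let $\mathcal A$ consist of the partial sums $\pm(u_1+\dots+u_j)$ of the coordinates. Then $\operatorname{vol}A(Q)\le1/s!$, so $H_\eta(\mathcal A)\le(\log_2e)/\eta$ for every $n$.

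Let $\varepsilon\le1/4$, $r=\lfloor1/(4\varepsilon)\rfloor\le n$ and $l=\lfloor\log_2(n/r)\rfloor$. Take $r$ consecutive groups of $2^l$ coordinates, and hide mass $1/r$ on one coordinate of each group. In any group, the partial sum up to the middle of the remaining candidates has two possible values. They differ by at least $4\varepsilon$, so every query misses one of them by at least $2\varepsilon$. The oracle returns the corresponding inequality and halves the candidates. Thus $N^*(\mathcal A,\varepsilon)\ge rl$, which grows like $\varepsilon^{-1}\ln n$.

## 6 Examples

Let $\varepsilon=C_0/\sqrt N$ and $\rho=\varepsilon N$. Let $M_g\le M$, and regard $C_0$, $M$ and $\Theta_0$ as fixed. The accuracy is then $O(N^{-1/2})$. In no example is the structure of the constraint given to the method.

We use one elementary implication, which follows from $\log_2t\le t$:
$$
\big(\operatorname{vol}A(Q)\big)^{1/s}\le Ds^{-1/r}\ \text{ for all }s\ge1,\ A\in\mathcal G^s
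\quad\Longrightarrow\quad H\le\frac1r\Big(\frac D\gamma\Big)^r. \tag{16}
$$
Write $\mathbb B_p^n$ for the unit $\ell_p$ ball, and recall that $\operatorname{vol}\mathbb B_2^s\le(2\pi e/s)^{s/2}$.

**Example 1 (an unknown subspace).** Let $Q$ be arbitrary, and let the received subgradients span a space of dimension $r$. Only $s\le r$ contributes to (2), so $H\le r\log_2(1+3M\Theta_0/\gamma)$. With $\beta=\sqrt n$ we get $N_J=O(r\ln(nN)\ln N)$.

**Example 2 (an unknown ellipsoid).** Let $Q=\mathbb B_2^n$ with the Euclidean prox-structure. Let the subgradients lie in a centered ellipsoid with semi-axes $Mj^{-\kappa}$, $j\le n$. Its orientation and the exponent $\kappa\ge0$ are unknown. Then
$$\operatorname{vol}A(Q)=\det(AA^T)^{1/2}\operatorname{vol}\mathbb B_2^s\le M^s(s!)^{-\kappa}(2\pi e/s)^{s/2}.$$
So (16) applies with $1/r=\kappa+1/2$, and
$$N_J=O_\kappa\big(N^{1/(1+2\kappa)}\ln N\big).$$
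The first $m$ semi-axes show that the fat-shattering dimension of the ellipsoid at scale $Mm^{-\kappa-1/2}$ is at least $m$. By part 2 of Theorem 2, the power of $N$ is optimal for large $n$, even for methods that know the ellipsoid.

**Example 3 ($\ell_p$ balls and the simplex).** Let $Q=\mathbb B_p^n$ with $1\le p\le2$. Take the Euclidean norm and $d(x)=\frac12\|x\|_2^2$. Let $A\in\mathcal G^s$ have rank $s$ and row space $W$, and let $1/p+1/q=1$.

By the theorem of Meyer and Pajor [21], for $q\ge2$ we have
$$\operatorname{vol}(\mathbb B_q^n\cap W)\ge\operatorname{vol}\mathbb B_q^s\ge(2s^{-1/q})^s .$$
The orthogonal projection of $Q$ onto $W$ is polar to this section. By Santaló's inequality the product of their volumes is at most $(\operatorname{vol}\mathbb B_2^s)^2$. Since $\det(AA^T)^{1/2}\le M^s$, we obtain
$$(\operatorname{vol}A(Q))^{1/s}\le\pi eMs^{-1/p}.$$
Lemma 2, (13) and (16) now give
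$$
N_J=O_p\big(N^{p/2}\ln N\big)\quad\text{for }1<p\le2,
$$
independently of the dimension. For $\mathbb B_1^n$ and its subset $S_n(1)$ they give $N_J=O(\sqrt N\,\ln n\,\ln N)$.

For the converse, apply part 3 of Theorem 2 with $\mathcal A=\{\pm e_1,\dots,\pm e_m\}$, $m=\lfloor(4\varepsilon)^{-p}\rfloor$ and $n\ge m+L$. The constraint is $2$-Lipschitz when $\varepsilon\le1/8$. Every method with expected regret $O(\sqrt N)$ then needs $\Omega(N^{p/2}\ln N)$ non-productive steps in expectation. So the order is sharp for $1<p\le2$. In particular, at $p=2$ the bound $O(N)$ of [1] cannot hold unconditionally for any method with this regret.
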